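\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,makecell}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\trans}{^{\top}}
\newcommand{\MSE}{\mathrm{MSE}_N}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Knowledge-Guided Wasserstein DRO\\ by Projecting Out the Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinking a regression toward coefficients learned elsewhere is a common form of transfer learning. Wang, Wang, Liu and Si showed that one such estimator solves a Wasserstein distributionally robust optimization (WDRO) problem in which transport must preserve the predictions of the source models. We give a short proof of their theorem from first principles. The adversary fits the shrinkage estimator and projects its residual out of the covariates. Stationarity of the fit shows that this move is within budget, and the Cauchy--Schwarz inequality then bounds the risk of all predictors at once. The argument uses no transport duality, convex conjugates or Hahn--Banach theorem, and it has no case distinctions. It also yields a least favorable distribution. The companion results on weak transferring, classification and Mahalanobis costs follow from the same elementary lemma.
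\end{abstract}

\section{Introduction}
A model fitted to a small sample can be stabilized by adding a penalty, or by training it against an adversary who perturbs the data. In Wasserstein distributionally robust optimization (WDRO) the two remedies often coincide, and the adversary's transport cost determines the penalty.

\citet{wang2025} used this correspondence to bring external knowledge into WDRO. In their knowledge-guided framework (KG-WDRO), the adversary may move a covariate vector only if its predictions under given source coefficients $\theta_1,\dots,\theta_M$ stay fixed. Their main theorem says that robust least squares then becomes square-root regression, penalized by the distance to $\Theta=\operatorname{span}\{\theta_1,\dots,\theta_M\}$. The proof, however, is much heavier than the statement. It combines strong duality for WDRO, Toland's duality, two lemmas on convex conjugates, infimal convolution, and a passage from soft to hard constraints.

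In this work, we prove the theorem with the triangle and H\"older inequalities and one first-order condition. The usual approach seeks the worst perturbation for each coefficient vector. We instead read a single perturbation off the solution of the penalized problem.

\subsection{Related Works}
\subsubsection{Wasserstein DRO}
The case $\Theta=\{0\}$ is due to \citet{blanchet2019}, and \citet{chu2022} treat seminorm penalties. Recent treatments still go through strong duality. They include \citet{stefansson2026}, for general Wasserstein orders, and \citet[Proposition 2.2]{wang2026}, who generalize the knowledge-guided theorem to extended norms, again with Toland's duality. \citet{shafiee2023} construct least favorable distributions from dual convex programs.

\subsubsection{Direct Proofs of Regularization}
The closest proofs to ours fix a coefficient vector $\beta$, bound its risk by the triangle inequality, and attain the bound with a rank-one perturbation along its residual. This \emph{fixed-$\beta$ route} comes from robust regression \citep{elghaoui1997,xu2008,bertsimas2018}. \citet{olea2022} follow it for max-sliced Wasserstein balls, moving the covariates along a subgradient of the penalty. \citet{chu2024} give a direct treatment of extended-valued costs, including costs that confine transport to a subspace. To deliver the knowledge-guided penalty, the route needs the distance formula
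\begin{equation}\label{eq:distance}
\max\{\beta\trans u:\ u\perp\Theta,\ \norm{u}_q\le1\}=\min_{\vartheta\in\Theta}\norm{\beta-\vartheta}_p ,
\end{equation}
a form of the Hahn--Banach theorem \citep[Section 5.8]{luenberger1969}. This combination is the simplest proof we know how to assemble from earlier work, and with \eqref{eq:distance} taken on trust it too occupies only a few lines. But \eqref{eq:distance} is exactly the step that turns the transport constraint into shrinkage toward $\Theta$. Our proof neither quotes it nor establishes it first. Table~\ref{tab:comparison} compares the ingredients.

\begin{table}[ht]
\caption{Tools used by each route to Theorem~\ref{thm:strong}. \textbf{Subspace duality} means \eqref{eq:distance} or an equivalent computation of the conjugate of the cost.}
\label{tab:comparison}
\begin{center}\small
\begin{tabular}{lcccc}
\toprule
Route & \makecell{Transport\\duality} & \makecell{Toland's\\duality} & \makecell{Subspace\\duality} & \makecell{Explicit\\perturbation}\\
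\midrule
This paper & & & & $\checkmark$\\
Fixed-$\beta$ route & & & $\checkmark$ & $\checkmark$\\
\citet{wang2025} & $\checkmark$ & $\checkmark$ & $\checkmark$ & \\
\citet{wang2026} & $\checkmark$ & $\checkmark$ & $\checkmark$ & \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Our Contribution}
\textbf{Proof:} We prove Theorem 1 of \citet{wang2025} for every sample, radius, subspace $\Theta$ and exponent $q\in[1,\infty]$. Nonsmooth norms and interpolating fits need no separate treatment. \textbf{Consequences:} The same construction gives the worst-case risk of each $\beta$ and, without a minimax theorem, a least favorable distribution. We also recover the other reformulations in that paper. \textbf{Attribution:} Theorems~\ref{thm:strong}--\ref{thm:class} and Corollary~\ref{cor:maha} are theirs. The upper bound and the rank-one form of the perturbation come from the direct proofs cited above. Our one lemma is the usual optimality condition for norm-penalized problems, applied to the score of the square-root lasso \citep{belloni2011}. The part we believe to be new is the lower-bound argument, whose idea is as follows.

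\begin{example}\label{ex:overview}
Take one source $\theta$. Suppose that $(\hat\beta,\hat\kappa)$ minimizes
\[
N^{-1/2}\norm{\mathbf y-\mathbf X\beta}_2+\sqrt\delta\,\norm{\beta-\kappa\theta}_p ,
\]
with value $V$ and residual $r=\mathbf y-\mathbf X\hat\beta\ne0$. The adversary replaces the design matrix by
\[
\mathbf X'=\Big(I_N-\frac{rr\trans}{\norm r_2^2}\Big)\mathbf X .
\]
Stationarity in $\kappa$ and $\beta$ gives $\mathbf X'\theta=\mathbf X\theta$ and bounds the transport cost by $\delta$. Stationarity under rescaling of $(\hat\beta,\hat\kappa)$ shows that the component of $\mathbf y$ along $r$ has length $\sqrt N\,V$. No combination of the columns of $\mathbf X'$ can fit this component, so every predictor has root mean squared error at least $V$.
\end{example}

\subsection{Notations \& Organizations}
The sample is $(x_i,y_i)\in\R^d\times\R$ for $i=1,\dots,N$. Its empirical measure is $\PP_N$, and $\MSE(\beta)=N^{-1}\sum_i(y_i-\beta\trans x_i)^2$. For a real random variable $Z$ we write $\norm Z_{L^2}=(\E Z^2)^{1/2}$. We use the convention $\infty\cdot0=0$. The exponents $p,q\in[1,\infty]$ are conjugate, so H\"older's inequality and its equality case read
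\begin{equation}\label{eq:holder}
\norm g_q=\max\{g\trans h:\ \norm h_p\le1\},\qquad g\in\R^d .
\end{equation}

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:kg} states the results, and Section~\ref{sec:example} works through a small example. The appendix contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}
\subsection{Optimal Transport Cost}
Let $c:\R^{d+1}\times\R^{d+1}\to[0,\infty]$ be lower semicontinuous and zero on the diagonal. For probability measures $\PP$ and $\QQ$ on $\R^{d+1}$, put
\[
\mathcal D_c(\PP,\QQ)=\inf\big\{\E\,c(Z',Z):\ Z'\sim\PP,\ Z\sim\QQ\big\},
\]
where the infimum runs over all couplings. We will not need it to be attained.

\subsection{Distributionally Robust Optimization}
Given a loss $\ell$ and a radius $\delta\ge0$, the WDRO problem is
\[
\inf_{\beta\in\R^d}\ \sup_{\PP\in\B_\delta(\PP_N;c)}\E_\PP[\ell(X,Y;\beta)],
\qquad
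\B_\delta(\PP_N;c)=\{\PP:\mathcal D_c(\PP,\PP_N)\le\delta\}.
\]

\section{Knowledge-Guided Wasserstein DRO}\label{sec:kg}
\subsection{Knowledge-Guided Transport Cost}
Let $\theta_1,\dots,\theta_M\in\R^d$ be arbitrary, with span $\Theta$. For $k\in\{1,2\}$, the strong-transferring cost of \citet{wang2025} is
\[
c_{k,\infty}\big((x,y),(u,v)\big)=\norm{x-u}_q^k+\infty\cdot|y-v|+\infty\cdot\sum_{m=1}^M|\theta_m\trans(x-u)| .
\]
A move has finite cost exactly when it keeps the response and displaces the covariates orthogonally to $\Theta$. The matching penalty is
\[
\rho(\beta)\coloneqq\inf_{\vartheta\in\Theta}\norm{\beta-\vartheta}_p .
\]
As the distance to a subspace, $\rho$ is a continuous seminorm. It vanishes on $\Theta$ and satisfies $\rho\le\norm\cdot_p$.

\subsection{Linear Regression}
\subsubsection{Strong-Transferring}
\begin{theorem}[Linear Regression with Strong-Transferring]\label{thm:strong}
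For every $q\in[1,\infty]$ and $\delta\ge0$,
\begin{align*}
&\inf_{\beta\in\R^d}\ \sup_{\PP\in\B_\delta(\PP_N;c_{2,\infty})}\E_\PP\big[(Y-\beta\trans X)^2\big]\\
={}&\inf_{\beta\in\R^d,\,\vartheta\in\Theta}\Big(\sqrt{\MSE(\beta)}+\sqrt\delta\,\norm{\beta-\vartheta}_p\Big)^2 .
\end{align*}
\end{theorem}

The proof, in Appendix~\ref{app:reg}, runs Example~\ref{ex:overview} on data with a little independent noise added. The noise guarantees that a minimizer exists and that its residual is nonzero. The construction also gives two refinements.

\begin{prop}[Worst-Case Risk and Least Favorable Distribution]\label{prop:more}
Write $\B=\B_\delta(\PP_N;c_{2,\infty})$.
\begin{enumerate}
\item[(i)] For every $\beta\in\R^d$,
\[
\sup_{\PP\in\B}\E_\PP\big[(Y-\beta\trans X)^2\big]=\Big(\sqrt{\MSE(\beta)}+\sqrt\delta\,\rho(\beta)\Big)^2 .
\]
In particular, the robust and penalized problems have the same minimizers.
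\item[(ii)] There is a finitely supported $\QQ_0\in\B$ for which $\inf_\beta\E_{\QQ_0}[(Y-\beta\trans X)^2]$ equals the value in Theorem~\ref{thm:strong}. In particular, the infimum and supremum there can be interchanged.
\end{enumerate}
\end{prop}

Part (i) is implicit in the proof of \citet{wang2025}. For the interchange in unguided WDRO, see \citet[Lemma 1]{blanchet2019}.

\subsubsection{Weak Transferring}
For one source $\theta$ and $0<\lambda<\infty$, let
\[
c_{2,\lambda}\big((x,y),(u,v)\big)=\norm{x-u}_2^2+\lambda\big(\theta\trans(x-u)\big)^2+\infty\cdot|y-v| .
\]
For a symmetric positive-definite matrix $\Lambda$, write $\norm x_\Lambda=(x\trans\Lambda x)^{1/2}$.

\begin{theorem}[Linear Regression with Weak Transferring]\label{thm:weak}
With $\Psi=I_d-\theta\theta\trans/(\norm\theta_2^2+\lambda^{-1})$,
\[
\inf_{\beta}\ \sup_{\PP\in\B_\delta(\PP_N;c_{2,\lambda})}\E_\PP\big[(Y-\beta\trans X)^2\big]
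=\inf_{\beta}\Big(\sqrt{\MSE(\beta)}+\sqrt\delta\,\norm\beta_\Psi\Big)^2 .
\]
\end{theorem}

\subsection{Binary Classifications}
Now let $y_i\in\{-1,1\}$, and let $\ell(x,y;\beta)$ be the logistic loss $\log(1+\exp(-y\beta\trans x))$ or the hinge loss $(1-y\beta\trans x)^+$.

\begin{theorem}[Binary Classification with Strong Transferring]\label{thm:class}
For every $q\in[1,\infty]$, $\delta\ge0$ and $\beta\in\R^d$,
\[
\sup_{\PP\in\B_\delta(\PP_N;c_{1,\infty})}\E_\PP[\ell(X,Y;\beta)]
=\frac1N\sum_{i=1}^N\ell(x_i,y_i;\beta)+\delta\inf_{\vartheta\in\Theta}\norm{\beta-\vartheta}_p .
\]
Hence the two sides have the same infimum over $\beta$.
\end{theorem}

\subsection{Sub-Coefficient-Vector Transferring}
\citet{wang2025} transfer part of a coefficient vector by weighting the coordinates in the cost. The only relation between the two norms that our proofs use is \eqref{eq:holder}, so this extension needs no new argument.

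\begin{corollary}[Theorems~\ref{thm:strong} and \ref{thm:class}]\label{cor:maha}
Let $\Lambda$ be symmetric and positive definite. Theorems~\ref{thm:strong} and \ref{thm:class} and Proposition~\ref{prop:more} hold with $\norm\cdot_\Lambda$ in place of $\norm\cdot_q$ and $\norm\cdot_{\Lambda^{-1}}$ in place of $\norm\cdot_p$.
\end{corollary}

\section{A Numerical Example}\label{sec:example}
When the penalized fit interpolates, a least favorable distribution may have to split mass. Take $N=d=1$, $(x_1,y_1)=(1,1)$, $\Theta=\{0\}$ and $\delta=1/4$. The penalized objective $|1-\beta|+|\beta|/2$ has minimum $1/2$ at $\beta=1$, where the residual vanishes. A deterministic move within budget sends $x_1$ to some $x'\in[1/2,3/2]$, which $\beta=1/x'$ fits exactly.

Now let $\xi$ be a fair random sign, and let $e=(1+\sqrt3\,\xi)/2$ play the role of the unit residual. Projecting it out of $X=1$ gives $X'=1-e/2$, at cost $\E[e^2]/4=1/4$. Since $\E X'=\E[(X')^2]=3/4$,
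\[
\E\big[(1-\beta X')^2\big]=\tfrac14+\tfrac34(\beta-1)^2 ,
\]
and the minimum is the value $1/4$ given by Theorem~\ref{thm:strong}. In general, the noise in our proof supplies this randomization.

\section{Conclusion}
The equivalence between KG-WDRO and shrinkage toward the source span follows from the first-order condition of the shrinkage estimator. The three parts of that condition say that projecting out the residual preserves the source predictions, respects the transport budget, and leaves an error equal to the penalized optimum.

\begin{thebibliography}{99}
\small
\bibitem[Belloni et~al.(2011)]{belloni2011}
Belloni, A., Chernozhukov, V., and Wang, L. (2011). Square-root lasso: pivotal recovery of sparse signals via conic programming. \emph{Biometrika}, 98(4):791--806.

\bibitem[Bertsimas and Copenhaver(2018)]{bertsimas2018}
Bertsimas, D. and Copenhaver, M.~S. (2018). Characterization of the equivalence of robustification and regularization in linear and matrix regression. \emph{European Journal of Operational Research}, 270:931--942.

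\bibitem[Blanchet et~al.(2019)]{blanchet2019}
Blanchet, J., Kang, Y., and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. \emph{Journal of Applied Probability}, 56(3):830--857.

\bibitem[Chu et~al.(2024)]{chu2024}
Chu, H.~T.~M., Lin, M., and Toh, K.-C. (2024). Wasserstein distributionally robust optimization and its tractable regularization formulations. arXiv:2402.03942.

\bibitem[Chu et~al.(2022)]{chu2022}
Chu, H.~T.~M., Toh, K.-C., and Zhang, Y. (2022). On regularized square-root regression problems: distributionally robust interpretation and fast computations. \emph{Journal of Machine Learning Research}, 23.

\bibitem[El~Ghaoui and Lebret(1997)]{elghaoui1997}
El~Ghaoui, L. and Lebret, H. (1997). Robust solutions to least-squares problems with uncertain data. \emph{SIAM Journal on Matrix Analysis and Applications}, 18(4):1035--1064.

\bibitem[Luenberger(1969)]{luenberger1969}
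Luenberger, D.~G. (1969). \emph{Optimization by Vector Space Methods}. Wiley.

\bibitem[Mohajerin~Esfahani and Kuhn(2018)]{esfahani2018}
Mohajerin~Esfahani, P. and Kuhn, D. (2018). Data-driven distributionally robust optimization using the Wasserstein metric: performance guarantees and tractable reformulations. \emph{Mathematical Programming}, 171:115--166.

\bibitem[Montiel~Olea et~al.(2022)]{olea2022}
Montiel~Olea, J.~L., Rush, C., Velez, A., and Wiesel, J. (2022). The out-of-sample prediction error of the square-root-LASSO and related estimators. arXiv:2211.07608.

\bibitem[Moreau(1965)]{moreau1965}
Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, 93:273--299.

\bibitem[Shafiee et~al.(2023)]{shafiee2023}
Shafiee, S., Aolaritei, L., D\"orfler, F., and Kuhn, D. (2023). Nash equilibria, regularization and computation in optimal transport-based distributionally robust optimization. arXiv:2303.03900.

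\bibitem[Stefansson et~al.(2026)]{stefansson2026}
Stefansson, E., V\"avinggren, D., and Ribeiro, A.~H. (2026). Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang, Z., Si, N., and Liu, M. (2026). Representation-aware distributionally robust optimization: a knowledge transfer framework. arXiv:2509.09371, version of July 2026.

\bibitem[Wang et~al.(2025)]{wang2025}
Wang, Z., Wang, Z., Liu, M., and Si, N. (2025). Knowledge-guided Wasserstein distributionally robust optimization. arXiv:2502.08146.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Proof of Results in Regression}\label{app:reg}

\begin{lemma}\label{lem:foc}
Let $f:\R^d\to\R$ be differentiable, let $a\ge0$, and suppose that $\hat\beta$ minimizes $f+a\rho$. Then $g=-\nabla f(\hat\beta)$ satisfies
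\[
g\perp\Theta,\qquad \norm g_q\le a,\qquad g\trans\hat\beta=a\rho(\hat\beta).
\]
\end{lemma}

\begin{proof}
For $h\in\R^d$ and $t>0$, minimality and the triangle inequality give $f(\hat\beta)-f(\hat\beta+th)\le ta\rho(h)$. Dividing by $t$ and letting $t\downarrow0$, we get $g\trans h\le a\rho(h)\le a\norm h_p$. Taking $\pm h\in\Theta$ proves the first claim, and \eqref{eq:holder} proves the second. For the third, the function $t\mapsto f(t\hat\beta)+ta\rho(\hat\beta)$ on $(0,\infty)$ is minimal at $t=1$, so its derivative vanishes there.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:strong}}]
Write $\B=\B_\delta(\PP_N;c_{2,\infty})$ and
\[
W(\beta)=\sup_{\PP\in\B}\big(\E_\PP[(Y-\beta\trans X)^2]\big)^{1/2},
\qquad
F(\beta)=\sqrt{\MSE(\beta)}+\sqrt\delta\,\rho(\beta).
\]
We must show that $\inf W=\inf F$. Throughout, $(X,Y)\sim\PP_N$.

\emph{Upper bound.} Let $\PP\in\B$ and $\delta'>\delta$. A coupling of cost at most $\delta'$ realizes $\PP$ as the law of $(X+\Delta,Y)$, where $\Delta\perp\Theta$ almost surely and $\E\norm\Delta_q^2\le\delta'$. Since $\beta\trans\Delta=(\beta-\vartheta)\trans\Delta$ for all $\vartheta\in\Theta$, H\"older's inequality gives $|\beta\trans\Delta|\le\rho(\beta)\norm\Delta_q$. Hence $\norm{Y-\beta\trans(X+\Delta)}_{L^2}\le\sqrt{\MSE(\beta)}+\sqrt{\delta'}\rho(\beta)$. Letting $\delta'\downarrow\delta$ shows that $W\le F$.

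\emph{Lower bound.} Let $(\zeta,\xi)$ be uniform on $\{-1,1\}^d\times\{-1,1\}$ and independent of $(X,Y)$. For $\varepsilon>0$ put $X_\varepsilon=X+\varepsilon\zeta$ and $Y_\varepsilon=Y+\varepsilon\xi$. The function
\[
f(\beta)\coloneqq\norm{Y_\varepsilon-\beta\trans X_\varepsilon}_{L^2}=\sqrt{\MSE(\beta)+\varepsilon^2(1+\norm\beta_2^2)}
\]
is positive, smooth and coercive, so $f+\sqrt\delta\rho$ has a minimizer $\hat\beta$. Set
\[
e=\frac{Y_\varepsilon-\hat\beta\trans X_\varepsilon}{f(\hat\beta)},
\qquad
g=\E[eX_\varepsilon]=-\nabla f(\hat\beta).
\]
Then $\E[e^2]=1$, and Lemma~\ref{lem:foc} gives $g\perp\Theta$ and $\E\norm{eg}_q^2=\norm g_q^2\le\delta$. So the law of $(X-eg,Y)$ belongs to $\B$.

Because $\E[e(X_\varepsilon-eg)]=0$, the Cauchy--Schwarz inequality gives, for every $\beta$,
\begin{equation}\label{eq:key}
\norm{Y_\varepsilon-\beta\trans(X_\varepsilon-eg)}_{L^2}\ \ge\ \E[eY_\varepsilon]\ =\ f(\hat\beta)+g\trans\hat\beta\ \ge\ F(\hat\beta).
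\end{equation}
The equality uses $Y_\varepsilon=f(\hat\beta)e+\hat\beta\trans X_\varepsilon$. The last step uses $f\ge\sqrt{\MSE}$ and the identity $g\trans\hat\beta=\sqrt\delta\rho(\hat\beta)$ from Lemma~\ref{lem:foc}. Removing the noise by the triangle inequality,
\[
W(\beta)\ \ge\ \norm{Y-\beta\trans(X-eg)}_{L^2}\ \ge\ \inf F-\varepsilon\norm{\xi-\beta\trans\zeta}_{L^2}.
\]
Letting $\varepsilon\downarrow0$ gives $W(\beta)\ge\inf F$ for every $\beta$.
\end{proof}

The main theorem is now proved. The rest of the appendix treats the refinements and the companion results.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:more}}]
(i) We already know that $W\le F$. Fix $\beta_0$ and repeat the lower bound with
\[
X_\varepsilon=X+\zeta/\varepsilon,\qquad Y_\varepsilon=Y+\varepsilon\xi+\beta_0\trans\zeta/\varepsilon .
\]
Now $f(\beta)^2=\MSE(\beta)+\varepsilon^2+\norm{\beta-\beta_0}_2^2/\varepsilon^2$. Thus $f$ is again positive, smooth, coercive and at least $\sqrt{\MSE}$, so the law of $(X-eg,Y)$ lies in $\B$ and \eqref{eq:key} holds. At $\beta=\beta_0$ we have $Y_\varepsilon-\beta_0\trans X_\varepsilon=Y-\beta_0\trans X+\varepsilon\xi$, and \eqref{eq:key} yields $W(\beta_0)+\varepsilon\ge F(\hat\beta)$. By minimality,
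\[
\norm{\hat\beta-\beta_0}_2/\varepsilon\le f(\hat\beta)\le f(\beta_0)+\sqrt\delta\rho(\beta_0)\le F(\beta_0)+\varepsilon .
\]
So $\hat\beta\to\beta_0$ as $\varepsilon\downarrow0$, and continuity of $F$ gives $W(\beta_0)\ge F(\beta_0)$.

(ii) Return to the noise used for Theorem~\ref{thm:strong}. The variables $e$ are unit vectors in the $L^2$ space of the finite set $\{1,\dots,N\}\times\{-1,1\}^{d+1}$ with its uniform measure. Along some sequence $\varepsilon\downarrow0$ they converge to a unit vector $e_0$, and then $g\to g_0\coloneqq\E[e_0X]$. In the limit, $g_0\perp\Theta$, $\norm{g_0}_q\le\sqrt\delta$, and $\E[e_0Y]\ge\inf F$ by \eqref{eq:key}. The law $\QQ_0$ of $(X-e_0g_0,Y)$ therefore lies in $\B$. Since $\E[e_0(X-e_0g_0)]=0$, every $\beta$ satisfies
\[
F(\beta)\ \ge\ \norm{Y-\beta\trans(X-e_0g_0)}_{L^2}\ \ge\ \E[e_0Y]\ \ge\ \inf F .
\]
Take the infimum over $\beta$ and square.
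\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:weak}}]
The covariate part of $c_{2,\lambda}$ is $\norm{x-u}_\Lambda^2$ with $\Lambda=I_d+\lambda\theta\theta\trans$, and multiplying out shows that $\Lambda\Psi=I_d$. Apply Corollary~\ref{cor:maha}, proved in Appendix~\ref{app:maha}, with $\Theta=\{0\}$.
\end{proof}

\section{Proof of Results in Classification}
The adversary here sends a small mass a long way, a familiar device for Lipschitz losses \citep{esfahani2018,chu2024}. We obtain the direction by applying Lemma~\ref{lem:foc} to a proximal step \citep{moreau1965}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:class}}]
Both losses have the form $\varphi(-y\beta\trans x)$, where $\varphi$ is $1$-Lipschitz and $\varphi(t)\ge t$. Fix $\beta$, let $(X,Y)\sim\PP_N$, and put $L=\E[\ell(X,Y;\beta)]$.

\emph{Upper bound.} For any $\delta'>\delta$, a member of the ball is the law of $(X+\Delta,Y)$ with $\Delta\perp\Theta$ almost surely and $\E\norm\Delta_q\le\delta'$. Its risk is at most $L+\E|\beta\trans\Delta|\le L+\delta'\rho(\beta)$. Let $\delta'\downarrow\delta$.

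\emph{Lower bound.} For $0<\varepsilon<1$, let $\hat\beta$ minimize the continuous coercive function $b\mapsto\norm{b-\beta}_2^2/(2\varepsilon)+\delta\rho(b)$. By Lemma~\ref{lem:foc}, the vector $g=(\beta-\hat\beta)/\varepsilon$ satisfies $g\perp\Theta$, $\norm g_q\le\delta$ and
\[
g\trans\beta=\delta\rho(\hat\beta)+\varepsilon\norm g_2^2\ \ge\ \delta\rho(\beta-\varepsilon g).
\]
Independently of $(X,Y)$, move $X$ to $X-Yg/\varepsilon$ with probability $\varepsilon$, and otherwise leave it in place. The expected cost is $\norm g_q\le\delta$. The resulting risk is
\begin{align*}
&(1-\varepsilon)L+\varepsilon\,\E\big[\varphi(-Y\beta\trans X+g\trans\beta/\varepsilon)\big]\\
\ge{}&(1-\varepsilon)L-\varepsilon\,\E[Y\beta\trans X]+\delta\rho(\beta-\varepsilon g).
\end{align*}
Since $g$ stays bounded, the last line tends to $L+\delta\rho(\beta)$ as $\varepsilon\downarrow0$.
\end{proof}

\section{Proof of Results in Mahalanobis Norm Regularization}\label{app:maha}
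\begin{proof}[\textbf{Proof of Corollary~\ref{cor:maha}}]
The substitution $h=\Lambda^{1/2}w$ gives
\[
\max\{g\trans h:\norm h_{\Lambda^{-1}}\le1\}=\max\{(\Lambda^{1/2}g)\trans w:\norm w_2\le1\}=\norm g_\Lambda .
\]
This is \eqref{eq:holder} for the new pair of norms. The proofs of Lemma~\ref{lem:foc}, Theorems~\ref{thm:strong} and \ref{thm:class} and Proposition~\ref{prop:more} use nothing about $\norm\cdot_p$ and $\norm\cdot_q$ beyond \eqref{eq:holder} and the norm axioms, so they apply unchanged.
\end{proof}

\end{document}
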